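# Tight Approximation Thresholds for Unconstrained Social Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unconstrained social advertising problem of Tang and Yuan (2015), a platform maximizes a regret-based utility minus an exponential penalty for exceeding attention limits. They add a constant to this objective and state a 1/4-approximation. For positive integer limits, we determine the best possible factor under two natural choices of the constant. If it only cancels the cost of the empty allocation, it is NP-hard to beat $\gamma_1=0.536\ldots$, the root of $1-\gamma=e^{-(1+\gamma)/2}$ in $(0,1)$, even for deterministic cascades. If it is the largest possible cost, as they suggest, beating $2\sqrt2-2=0.828\ldots$ for general submodular spreads takes exponentially many value queries. Randomized polynomial-time algorithms match both bounds up to any fixed $\epsilon$. They need either value oracles or explicit cascades in which no single seed reaches a budget.

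*"A wealth of information creates a poverty of attention."* – Herbert A. Simon

## 1. Introduction

A social platform sells engagements by showing each ad to some seed users and letting it spread. An advertiser pays only up to its budget, and Aslay et al. (2015) count both a shortfall and an excess of engagements as *regret*. Users, for their part, tolerate only so many promoted posts. Tang and Yuan (2015) turn regret into a utility and model attention either by hard limits or by a penalty that grows exponentially past the limits. The second version is the *unconstrained social advertising problem*. Its objective can be negative, so they add a shift $\phi$ and state a factor of 1/4 for the shifted objective.

We ask how large this factor can be made. With hard limits and no penalty on excess engagements, the answer is $1-1/e$ (Feige 1998, Lakhotia and Kempe 2019). For a submodular function minus a linear cost, no constant factor is possible, and the known guarantees treat the two terms differently (Sviridenko et al. 2017, Jin et al. 2021, Bodek and Feldman 2022). Blum et al. (2011) and Huang and Kim (2015) allocate goods with increasing production costs, but online, with buyers who choose their own bundles, and with an additive loss. We know of no earlier approximation threshold for the unconstrained problem.

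**Our Results:** Assume that all attention limits are positive integers. Let $\phi_0$ and $\phi_{\max}$ be the costs of the empty and the full allocation.

- For the shift $\phi_0$ and individual limits at least $\kappa$, the threshold is an explicit constant $\gamma_\kappa<1-1/e$, with $\gamma_1=0.536\ldots$ (Theorems 1 and 4). The lower bound is NP-hardness for deterministic cascades whose budgets are never exceeded. Soft limits are therefore strictly harder than hard ones on such instances.
- For any fixed smaller fraction of $\phi_0$, even the sign of the optimum is NP-hard to decide (Theorem 2).
- For the shift $\phi_{\max}$, the threshold in the value oracle model is $2\sqrt2-2$ (Theorems 3 and 5).

Both algorithms are randomized and use value oracles. They also apply to explicit cascades under Tang and Yuan's assumption that no single seed reaches a budget. Every shift that makes the objective nonnegative is at least $\phi_0$, so Theorem 4 replaces 1/4 by 0.536 for all the shifts they allow.

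## 2. Preliminaries

### 2.1 Submodular Functions

Write $g(T\mid R)=g(R\cup T)-g(R)$ and $a^+=\max\{a,0\}$. All submodular functions below are monotone and vanish on $\emptyset$. The multilinear extension $G(x)$ is the mean of $g(R)$ when $R$ contains each $v$ independently with probability $x_v$. It satisfies $G(\xi x)\ge \xi G(x)$ for $\xi\in[0,1]$, and it is convex along the difference of two coordinate vectors (Calinescu et al. 2007).

### 2.2 Propagation Model

There are $m$ ads and a set $\mathcal V$ of $n$ users. Each ad $i$ spreads by an independent cascade with its own edge probabilities. A seed set $S$ yields $\sigma_i(S)$ expected engagements, worth $r_i(S)=\alpha_i\sigma_i(S)$, and $r_i$ is submodular (Kempe et al. 2003). In the *value oracle model*, $r_i$ is any submodular function, accessed by evaluation.

Irrational numbers are rounded to polynomially many bits. We ignore the exponentially small errors this causes.

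### 2.3 Pipage Rounding

An allocation is a tuple $\mathcal S=(S_1,\dots,S_m)$ of seed sets. Let $d_v$ be the number of ads given to $v$, and let $|\mathcal S|=\sum_v d_v$. The next lemma is standard (Ageev and Sviridenko 2004, Calinescu et al. 2007).

**Lemma 1.** *Given $x\in[0,1]^{m\times n}$, one can efficiently sample an allocation with marginals $x$ such that each $d_v$, and also $|\mathcal S|$, equals the floor or ceiling of its mean, and $\mathbb E\,g(S_i)\ge G(x_i)$ for all $i$ and all submodular $g$.*

*Proof:* Move two fractional entries by opposite amounts until one is integral, choosing the direction at random so as to preserve the means. Do this first for pairs belonging to one user, then for arbitrary pairs, and finally round the last entry. By convexity, no step decreases $\mathbb E\,G(x_i)$. $\Box$

## 3. Problem Statement

Ad $i$ has a budget $B_i>0$ and utility $U_i(S)=\min\{r_i(S),\,2B_i-r_i(S)\}$. Let $U(\mathcal S)=\sum_iU_i(S_i)$. Given integer limits $\kappa_v,K\ge1$ and weights $\lambda_1,\lambda_2\ge0$, the attention cost is
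$$C(\mathcal S)=\lambda_1\sum_v e^{(d_v-\kappa_v)^+}+\lambda_2\,e^{(|\mathcal S|-K)^+}.$$

> **P.2($\phi$):** Maximize $f_\phi(\mathcal S)=U(\mathcal S)-C(\mathcal S)+\phi$.

OPT denotes the optimal value. Put $c_k(d)=e^{(d-k)^+}-1$ for integers $d\ge0$, and interpolate linearly. The function $c_k$ is convex and nondecreasing, and $c_k(d-1)\le c_k(d)/e$ for integers $d\ge1$. We have
$$f_{\phi_0}(\mathcal S)=U(\mathcal S)-\lambda_1\sum_vc_{\kappa_v}(d_v)-\lambda_2\,c_K(|\mathcal S|).$$

The next lemma transfers oracle algorithms to explicit cascades.

**Lemma 2.** *Suppose the cascades are explicit, $r_i(\{v\})<B_i$ for all $i,v$, and $\phi\ge\phi_0$. In polynomial time, with probability at least $1-2^{-n}$, we can replace the $r_i$ by efficiently computable submodular functions so that $f_\phi$ changes by at most $\epsilon\,\mathrm{OPT}$ on every allocation.*

*Proof:* Average the reach of a set over polynomially many sampled live-edge graphs. A nonempty set reaches between 1 and $n$ users, so Hoeffding's inequality and a union bound give relative error $\epsilon/(mn)$ on all sets. A single seed exceeds no limit, so $r_i(S)\le n\max_v r_i(\{v\})\le n\,\mathrm{OPT}$. Finally, $U_i$ is 1-Lipschitz in $r_i$. $\Box$

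*Remark.* Algorithm Greedy-P.2, as given in the arXiv version of Tang and Yuan (2015), has no constant guarantee. Take one ad with $\alpha_1=1$ and a large integer budget $B$, and let $\lambda_1=\lambda_2=\phi=0$. List $B-1$ isolated users, then a hub, then $B-2$ users whom the hub surely activates. The objective is nonnegative and $\mathrm{OPT}=B$. The double greedy phase accepts the isolated users and the hub. The final phase removes at most the last seed in greedy order, which is not the hub. The resulting utility is at most 3.

### 3.1 Baseline-Shifted Problem

Fix an integer $\kappa\ge1$ and define
$$\rho=\min_{d\in\mathbb Z,\ d>\kappa}\ d\Big(1-\frac{c_\kappa(d-1)}{c_\kappa(d)}\Big),\qquad \rho(1-t)=e^{-t},\qquad \gamma_\kappa=1-e^{-t}.\tag{1}$$
Here $\rho\ge2$, so the root $t\in(0,1)$ is unique and exceeds $0.768$. For $\kappa=1$ we get $\rho=2$, $t<0.7681$ and $\gamma_1=2t-1\in(0.536,0.5362)$. Next, $\gamma_2=0.574\ldots$ and $\gamma_3=0.588\ldots$, and $\gamma_\kappa\to1-1/e$. We write $\gamma=\gamma_\kappa$.

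We use the theorem of Feige (1998) in the form stated by Kapralov et al. (2013, Section 2). The input consists of sets $A_{j,a}\subseteq\Omega$, for $j\in[k]$ and $a\in\mathbb Z_q$. Let $N=|\Omega|$. For each fixed $\eta>0$, it is NP-hard to distinguish two cases.

- YES: some sets $A_{1,\pi(1)},\dots,A_{k,\pi(k)}$ cover $\Omega$.
- NO: any $\ell\le2k$ sets cover at most $(1-(1-1/k)^\ell+\eta)N$ elements.

Bounded $k$ is solvable by enumeration, so we may replace the NO bound by $(1-e^{-\ell/k}+2\eta)N$. By duplicating sets and then elements, we may assume that $q\ge1/\eta$ and that $N/(kq)$ exceeds any given constant.

**Theorem 1.** *For fixed $\kappa\ge1$ and $\epsilon>0$, it is NP-hard to approximate P.2($\phi_0$) within $\gamma_\kappa+\epsilon$. This holds when all $\kappa_v=\kappa$, $\lambda_2=0$, all edge probabilities are 0 or 1, no budget can be exceeded, and no single seed reaches a budget.*

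*Proof:* We use the cyclic shifts of Kapralov et al. (2013), repeating each shift so that the intended solution exceeds the limits.

Let $d$ attain the minimum in (1), and put $\Delta=c_\kappa(d)-c_\kappa(d-1)$. The users are the $kq$ pairs $(j,a)$ and the $N$ elements. There are $d$ ads of each type $b\in\mathbb Z_q$, so $m=dq$. For an ad of type $b$, the pair $(j,a)$ surely activates the elements of $A_{j,a+b}$, and there are no other edges. Set $\alpha_i=1$ and $B_i=n$, so that $U_i=\sigma_i$. Choose $\lambda_1$ so that $\lambda_1\Delta=e^{-t}N/k$. Since $\rho=d\Delta/c_\kappa(d)$, this gives
$$kq\,\lambda_1c_\kappa(d)=(1-t)mN.$$

In the YES case, give each ad of type $b$ the seeds $(j,\pi(j)-b)$, $j\in[k]$. Every pair receives $d$ ads and every ad reaches all of $\Omega$. Hence $\mathrm{OPT}\ge tmN$.

In the NO case, suppose ad $i$ is given $\ell_i$ pairs. By the tangent to $1-e^{-x}$ at $t$, these pairs activate at most
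$$N\big(\gamma+e^{-t}(\ell_i/k-t)+2\eta\big)\tag{2}$$
elements. This also holds for $\ell_i>2k$, where (2) exceeds $N$. By convexity, $c_\kappa(d_v)\ge c_\kappa(d)+\Delta(d_v-d)$, so the pairs cost at least
$$(1-t)mN+e^{-t}N\sum_i(\ell_i/k-1).$$
Subtract this from the sum of (2) over all ads. The $\ell_i$ cancel, leaving
$$mN\big(\gamma-(1-t)(1-e^{-t})+2\eta\big)=(\gamma t+2\eta)mN.$$

Two contributions remain. The engagements of the pairs themselves total at most $mkq\le\eta mN$. Seeding an element adds at most one engagement, and each ad past its limit costs at least $\lambda_1(e-1)\ge1$ when $N/k$ is large. So element seeds add at most $\kappa N\le\eta mN$ net of cost. Thus $\mathrm{OPT}\le(\gamma t+4\eta)mN$, and $\eta$ is arbitrary. $\Box$

The bound also applies to randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 2.** *For fixed $\theta\in[0,1)$, it is NP-hard to decide whether the optimum of P.2($\theta\phi_0$) is positive or negative.*

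*Proof:* Keep one ad of type 0 from the previous proof. Set $\lambda_1=0$, $K=k$ and $(1-\theta)\lambda_2=0.8N$. In the YES case, $\mathrm{OPT}\ge0.2N$. In the NO case, at most $k$ seeds earn at most $0.7N$ against a net cost of $0.8N$. More than $k$ seeds have net cost at least $(e-\theta)\lambda_2>2N\ge n$. $\Box$

### 3.2 Fully Shifted Problem

Let $\beta=2\sqrt2-2$, so that $\beta^2=4(1-\beta)$.

**Theorem 3.** *In the value oracle model, for fixed $\epsilon>0$, a randomized $(\beta+\epsilon)$-approximation for P.2($\phi_{\max}$) needs $2^{\Omega(n)}$ queries. This holds for two ads with all $\kappa_v=1$, a nonnegative objective, and no single seed reaching a budget.*

*Proof:* We hide a bipartition, as in Feige et al. (2011) and Mirrokni et al. (2008). Let $P$ be a uniformly random half of $\mathcal V$. For a set $S$, let $a$ and $b$ be the fractions of $P$ and of $\mathcal V\setminus P$ that it contains. Put $x=(a+b)/2$ and $z=(a-b)/2$. Both ads have budget 1 and revenue
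$$r(S)=2x-x^2+\big((|z|-\eta)^+\big)^2.$$
The partial derivatives in $a$ and $b$ are $1-x\pm(|z|-\eta)^+\operatorname{sgn}z$. They are nonnegative because $x+|z|\le1$, and they are nonincreasing in both $a$ and $b$. So $r$ is monotone and submodular, with maximum 1.

Set $\lambda_2=0$ and $\lambda_1(e-1)n=\beta$. The objective becomes
$$r(S_1)+r(S_2)+\beta\big(1-|S_1\cap S_2|/n\big).$$
The allocation $(P,\mathcal V\setminus P)$ has value at least $2+\beta-2\eta$.

Call $S$ balanced if $|z|\le\eta$. Since $|S_1\cap S_2|/n\ge x_1+x_2-1$, two balanced sets have value at most
$$\sum_{i=1}^2\big(1-(1-x_i)^2+\beta(1-x_i)\big)\le2+\beta^2/2=\beta(2+\beta).$$
A fixed set is unbalanced with probability at most $2e^{-\eta^2n/2}$. Fix the algorithm's coins and run it against $2x-x^2$, which does not depend on $P$. If it makes at most $e^{\eta^2n/4}$ queries, then with probability $1-o(1)$ all queries and both output sets are balanced. In that event it behaves identically against $r$. Taking $\eta$ small completes the proof. $\Box$

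## 4. Baseline-Shifted Social Advertising

We now match Theorem 1. The definition of $t$ enters through the following fact.

**Lemma 3.** *For every integer $k\ge\kappa$ and real $d\ge0$, we have $c_k(td)\le\gamma\,c_k(d)$.*

*Proof:* The left side is convex and the right side is linear between integers, so it suffices to treat integers $d>k$. If $(1-t)d\ge1$, then $c_k(td)\le c_k(d)/e$. Otherwise
$$\frac{c_k(td)}{c_k(d)}=1-(1-t)\,d\Big(1-\frac{c_k(d-1)}{c_k(d)}\Big)\le1-(1-t)\rho=\gamma.$$
The inequality holds because $c_k$ is $c_\kappa$ translated to the right by $k-\kappa$. $\Box$

The utility $U_i$ need not be submodular. By partial enumeration we replace it with a maximum of submodular functions, which we call *plans*.

**Lemma 4.** *For each ad $i$ we can list a family $\mathcal G_i$ of $n^{O(1/\epsilon)}$ submodular functions such that:*

1. *if $U_i(O)\ge0$, then $g(O)\ge(1-\epsilon)U_i(O)$ for some $g\in\mathcal G_i$;*
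2. *given $g\in\mathcal G_i$ and $S$, we can find $S'\subseteq S$ with $U_i(S')\ge g(S)$.*

*Proof:* Drop the index from $r_i$ and $B_i$. For each $H$ with $|H|\le2/\epsilon$ and $U_i(H)\ge0$, let $T_H=\{v\notin H:r(v\mid H)\le\epsilon B\}$ and
$$g_H(S)=\min\{r(S\cap H),U_i(H)\}+\min\big\{r(S\cap T_H\mid H),\ ((1-\epsilon)B-r(H))^+\big\}.$$

For part 1, grow $H\subseteq O$ while some user of $O$ has marginal value above $\epsilon B$. As $r(O)\le2B$, the final $H$ is listed, and $O\setminus H\subseteq T_H$. If $r(H)\ge B$, then $g_H(O)=U_i(H)\ge U_i(O)$. Otherwise $g_H(O)\ge\min\{r(O),(1-\epsilon)B\}$.

For part 2, if $r(H)\ge(1-\epsilon)B$, take $S'=S\cap H$. Otherwise add users of $S\cap T_H$ to an empty set $T$ until $r(H\cup T)\ge(1-\epsilon)B$ or none is left. Then $r(H\cup T)\le B$. So $S'=(S\cap H)\cup T$ has $U_i(S')=r(S')\ge r(S\cap H)+r(T\mid H)\ge g_H(S)$. $\Box$

A fractional use of a plan $g$ consists of *requests* $y_v\in[0,1]$ and *credits* $w_v\ge0$ satisfying
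$$w(A)\le g(R)+\sum_{v\in A}y_v\,g(v\mid R)\qquad\text{for all }A,R\subseteq\mathcal V.\tag{3}$$
Any set $O$ gives such a pair with $w(\mathcal V)=g(O)$. Take $y=\mathbf 1_O$, and let $w$ list the marginal values of the users of $O$ in a fixed order. Then $w(A)\le g(O\cap A)$, which implies (3).

We will serve each request at some *level* $u_v$, meaning that $v$ is assigned with probability $1-(1-u_v)^{y_v}$. The next lemma adapts the Poisson clock argument of Calinescu et al. (2007) to unequal levels. Put $\Lambda=\max\{3,\,1-\ln(1-t)\}$.

**Lemma 5.** *Let $u_v=1-e^{-L_v}$ with $0\le L_v\le\Lambda$, and let $x_v=1-(1-u_v)^{y_v}$. Draw $\tau$ uniformly from $[0,\Lambda]$. Let $A_\tau=\{v:L_v>\tau\}$, and let $R_\tau$ contain each $v$ independently with probability $1-e^{-y_v(L_v-\tau)^+}$. Then for any $w\ge0$,*
$$G(x)\ge\sum_vu_vw_v-\Lambda\,w(\mathcal V)\Pr[(A_\tau,R_\tau)\text{ violates (3)}].$$

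*Proof:* Let $F(\tau)=\mathbb E\,g(R_\tau)$, so $F(0)=G(x)$ and $F(\Lambda)=0$. Except at finitely many points, $-F'(\tau)=\mathbb E\sum_{v\in A_\tau}y_v\,g(v\mid R_\tau)$. Hence
$$F(\tau)-F'(\tau)\ge w(A_\tau)-w(\mathcal V)\Pr[\text{violation}\mid\tau].$$
Multiply by $e^{-\tau}$ and integrate over $[0,\Lambda]$. $\Box$

The main term is linear in the levels, so correlations between users do not affect it. We can therefore resolve competition at each user separately. The next lemma does so, in the spirit of fair contention resolution (Feige and Vondrák 2010), for fractional requests and a soft capacity. Put $M=6e^\Lambda$.

**Lemma 6.** *Let $k\ge\kappa$ be an integer. Let $y_1,\dots,y_m\in[0,1]$ be independent with means $\bar y_i$, and let $d=\sum_i\bar y_i$. We can compute levels $u_i\in[0,1-e^{-\Lambda}]$, where $u_i$ depends only on the means, on $(y_j)_{j\ne i}$ and on one independent coin, such that $x_i=1-(1-u_i)^{y_i}$ and $X=\sum_ix_i$ satisfy:*

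- *(a) $\mathbb E\,u_i\ge\gamma$ for all $i$;*
- *(b) $\mathbb E\,c_k(X)\le\gamma\,c_k(d)$;*
- *(c) $\mathbb E\,X\le d$;*
- *(d) replacing $y_j$ by 0, with the means and coin fixed, changes $X$ by at most $My_j$.*

*The coin is used only if $d>1$, and $X\le2$ whenever it is used.*

*Proof:* Let $Y=\sum_jy_j$. We describe two rules and then choose between them.

**Rule I, with parameter $D\ge0$.** Let $b=\max\{2,tD\}$ and $h=b/t-D\ge0$. Define
$$\ell(Z)=e^{-t}(1-t+t^2Z/b),\qquad u_i=\big(1-\ell(Y-y_i+h)\big)^+.$$
Then $1-u_i\ge e^{-t}(1-t)\ge e^{-\Lambda}$, and
$$\mathbb E\,u_i\ge1-\ell(d+h)=\gamma+e^{-t}t^2(D-d)/b.\tag{4}$$

We claim that $x_i\le b\mu$ when $y_i>0$, where $\mu=y_i/(Y+h)$. We may assume $b\mu<1$. The function $e^{-b/Z}$ is convex on $(0,b/2]$ and concave afterwards. The line $\ell$ is its tangent at $Z=b/t$, and $\ell(0)>0$. So $\ell(Z)\ge e^{-b/Z}$ for all $Z>0$. Using $b\ge2$,
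$$-\ln(1-x_i)\le\frac{b\mu}{1-\mu}\le\frac{b\mu}{1-b\mu/2}\le-\ln(1-b\mu).$$
This proves the claim. Summing over $i$ gives
$$X\le\psi(Y):=\frac{bY}{Y+h}\le b,\tag{5}$$
where $\psi\equiv b$ if $h=0$. The function $\psi$ is concave and $\psi(D)=tD$. Its tangent at $D$ takes the value $(tD)^2/b$ at 0.

**Rule II, with parameter $h\ge0$.** Let $s_j=(1-e^{-\bar y_j/2})/(\bar y_j/2)$, with $s_j=1$ if $\bar y_j=0$. Let $\pi_j=1-s_jy_j/2$, so that $\mathbb E\,\pi_j=e^{-\bar y_j/2}$. Define
$$u_i=0.905\,e^{-(h+\bar y_i)/2}\prod_{j\ne i}\pi_j,\qquad\text{so that}\qquad \mathbb E\,u_i=0.905\,e^{-(h+d)/2}.\tag{6}$$
Put $\theta_j=e^{-\bar y_j/2}(y_j+y_j^2/4)$ and $\Theta=\sum_j\theta_j$. From $\sinh z\ge z$ we get $s_j\ge s_j^2\ge e^{-\bar y_j/2}$. Hence $-2\ln\pi_j\ge s_jy_j+s_j^2y_j^2/4\ge\theta_j$.

Fix $i$, and let $Z=h+\Theta-\theta_i$ and $\omega=0.905e^{-Z/2}$. Then $u_i\le e^{-\bar y_i/2}\omega$. We need two estimates:
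$$Z\ln\frac1{1-\omega}\le1,\qquad \frac{Z\omega}{1-\omega}\le\frac54.$$
For the first, assume $Z>0$, put $\zeta=e^{-Z/2}$, and apply $-\ln z\le(1-z)/\sqrt z$ to $\zeta$ and $1-\zeta$. The left side is at most $2\ln\zeta\,\ln(1-\zeta)\le2\sqrt{\zeta(1-\zeta)}\le1$. The second says that $0.905(1+0.8Z)e^{-Z/2}\le1$. This expression peaks at $Z=3/4$, where it is below $0.996$.

Now $(1-u)^{-y}-1$ is convex in $u$ and vanishes at $u=0$, and its ratio to $y$ is convex in $y$. Therefore
$$\frac{Zx_i}{1-x_i}=Z\big((1-u_i)^{-y_i}-1\big)\le e^{-\bar y_i/2}y_i\Big((1-y_i)Z\ln\frac1{1-\omega}+y_i\frac{Z\omega}{1-\omega}\Big)\le\theta_i.$$
So $x_i(h+\Theta)\le\theta_i$. Hence $X\le1$, and $1-X\ge h/(h+\Theta)$ if $h>0$.

**Case 1: $k\ge2$ or $td\ge\sqrt2$.** Use Rule I with $D=d$. Then (4) gives (a), and (5) gives $\mathbb EX\le td$, hence (c). By Lemma 3, for (b) it suffices to show $\mathbb E\,c_k(X)\le c_k(td)$.

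If $td\ge2$, this holds because $X\le td$. If $td<2$, then $X\le2$, so the cost is zero for $k\ge2$. For $k=1$, the tangent to $\psi$ at $d$ is at least $(td)^2/2\ge1$ on $[0,\infty)$. Evaluated at $Y$, it therefore bounds $\max\{X,1\}$, so $\mathbb E(X-1)^+\le td-1$. This suffices, since $c_1(x)=(e-1)(x-1)^+$ on $[0,2]$.

In the remaining cases $k=\kappa=1$, so $0.768<t<0.7681$ and $0.536<\gamma<0.5362$.

**Case 2: $k=1$ and $d\le1$.** Use Rule II with $h=1.04(1-d)$. By (6), $\mathbb E\,u_i\ge0.905e^{-0.52}>0.538$. As $X\le1$, the cost is zero, and (c) holds if $d=1$.

Let $d<1$. We have $\mathbb Ee^{-\Theta/2}\ge\prod_j\mathbb E\pi_j=e^{-d/2}$ and $\mathbb E\Theta\le5d/4$. Jensen's inequality gives $\mathbb Ee^{-s\Theta}\ge e^{-sd}$ for $s\ge1/2$, and $\mathbb Ee^{-s\Theta}\ge e^{-5sd/4}\ge e^{-sd}-sd/4$ for $s<1/2$. Thus
$$1-\mathbb EX\ge h\int_0^\infty e^{-sh}\,\mathbb Ee^{-s\Theta}\,ds\ge\frac h{h+d}-\frac{hd}{32}\ge(1-d)\Big(1+\frac d{26}-\frac{1.04d}{32}\Big)\ge1-d.$$

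**Case 3: $k=1$ and $1<d<\sqrt2/t$.** With probability $\nu=\min\{1,\frac73(1-1/d)\}$, use Rule I with $D=\sqrt2/t\in(7/4,2)$. Otherwise use Rule II with $h=0$.

Under Rule I, $X\le2$, and the tangent to $\psi$ at $D$ gives $X\le1+(1-1/\sqrt2)\,tY\le1+0.225Y$. Hence
$$\mathbb E(X-1)^+\le0.225\,d\nu\le0.525(d-1),$$
which implies (b) and (c).

If $d\ge7/4$, then $\nu=1$ and (4) gives (a). Otherwise $1-\nu=(7-4d)/(3d)$. Since $e^{-t}t^2/2>0.136$, the mean level under Rule I is at least $\gamma+0.034(7-4d)$. Under Rule II it is
$$0.905e^{-d/2}\ge0.905e^{-0.6}(1.6-d/2)\ge0.5456-0.248(d-1).$$
As $0.034\,\nu(7-4d)=0.238(1-\nu)(d-1)$, we obtain
$$\mathbb E\,u_i-\gamma\ge(1-\nu)\big(0.0094-0.01(d-1)\big)\ge0.$$

**Property (d).** Let primes denote values after $y_j$ is set to 0. The share $x_j\le\Lambda y_j$ disappears. Every other share rises, by at most $e^\Lambda y_i(u_i'-u_i)$.

Under Rule I, $u_i'-u_i\le y_j/b$. If some $u_i'>0$, then $Y'\le be^t/t^2+1\le6b$, so the total rise is at most $6e^\Lambda y_j$. Under Rule II, $u_i'-u_i\le u_i'y_j/2$ and $\sum_{i\ne j}y_iu_i'\le X'\le1$, so the total rise is at most $e^\Lambda y_j/2$. $\Box$

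We can now state the relaxation. Let $\mathcal O=(O_1,\dots,O_m)$ be optimal, so that each $U_i(O_i)\ge0$. Let $N=|\mathcal O|$. Call ad $i$ *large* if $|O_i|>\epsilon^2N$. There are fewer than $\epsilon^{-2}$ large ads. We guess $N$, the large ads, and their plans from Lemma 4. Put $\delta=5M\epsilon$, with $\epsilon$ small enough that $\delta<\gamma$.

> **LP:** Maximize $(\gamma-\delta)\sum_{i,g,v}q_{igv}-\gamma\lambda_1\sum_vc_{\kappa_v}(d_v)$, where $d_v=\sum_{i,g}p_{igv}$,
>
> **subject to:**
>
> **C1:** $\sum_{g\in\mathcal G_i}z_{ig}=1$, and $z_{ig}=1$ for each guessed plan;
>
> **C2:** $0\le p_{igv}\le z_{ig}$ and $0\le q_{igv}\le g(\{v\})\,p_{igv}$;
>
> **C3:** $\sum_vd_v\le N$, and $\sum_vp_{igv}\le\epsilon^2Nz_{ig}$ if $i$ is not large;
>
> **C4:** $\sum_{v\in A}q_{igv}\le z_{ig}\,g(R)+\sum_{v\in A}p_{igv}\,g(v\mid R)$ for all $i,g,A,R$.

**Algorithm 1 (Share-and-Round).**

1. Each ad $i$ independently draws a plan $g_i=g$ with probability $z_{ig}$. Set $y_{iv}=p_{igv}/z_{ig}$ and $w_{iv}=q_{igv}/z_{ig}$.
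2. At each user $v$, apply Lemma 6 with $k=\kappa_v$ to obtain $u_{iv}$ and $x_{iv}$.
3. Let $T=\sum_{i,v}x_{iv}$ and $\xi=\min\{1,(N-1)/T\}$.
4. Round $\xi x$ by Lemma 1, and trim each seed set by part 2 of Lemma 4.

**Theorem 4.** *Fix $\kappa\ge1$ and $\epsilon>0$. In the value oracle model, if all $\kappa_v\ge\kappa$ and $\phi\ge\phi_0$, a randomized polynomial-time algorithm finds an allocation with $\mathbb E f_\phi\ge(\gamma_\kappa-\epsilon)\mathrm{OPT}$.*

*Proof:* Adding a nonnegative constant preserves the guarantee, so let $\phi=\phi_0$. We solve the LP and run Algorithm 1 for every guess. We also try all allocations of size at most $\epsilon^{-2}$, including the empty one, and return the best allocation found. So assume that $N>\epsilon^{-2}$ and that the guess is correct. We prove a factor $\gamma-O(\epsilon)$, which suffices after rescaling $\epsilon$.

*Solving the LP.* Run the ellipsoid method with the following test for C4 at points satisfying C1–C3. For each $(i,g)$ with $z_{ig}>0$, simulate steps 1 and 2 conditioned on $g_i=g$. Draw $(A_\tau,R_\tau)$ for ad $i$ as in Lemma 5, and check that constraint. Repeat polynomially many times, report any violation, and accept the point if there is none.

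Only valid constraints are reported, so we obtain an accepted point whose objective is at least the LP optimum. There are polynomially many tests. Hence, with probability at least $1-\epsilon$, every conditional violation probability at this point is at most $\epsilon$. Assume this event. The output has nonnegative value, so the assumption costs a factor of at most $1-\epsilon$.

*The scaling step.* By Lemma 6(c), $\mathbb ET\le N$. Large ads have fixed plans. By (d) and C3, changing the plan of any other ad changes $T$ by at most $2M\epsilon^2N$. So $\mathbb E[T\mid g_i]\le N+2M\epsilon^2N$.

At most $N$ users toss a coin, and each coin changes $T$ by at most 2. Apply the Efron–Stein inequality, comparing $T$ with its value when one ad's requests are set to zero:
$$\operatorname{Var}(T\mid g_i)\le M^2\sum_{j\text{ not large}}\mathbb E\Big(\sum_vy_{jv}\Big)^2+4N\le(M^2+4)\epsilon^2N^2.$$
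Since $1-\xi\le(1+(T-N)^+)/N$, we get $\mathbb E[1-\xi\mid g_i]\le4M\epsilon$.

*Utility.* Given steps 1–3, ad $i$ has expected utility at least $G_i(\xi x_i)\ge\xi G_i(x_i)$. Its levels are independent of $g_i$ and have mean at least $\gamma$. By Lemma 5, its expected utility given $g_i$ is at least
$$(\gamma-4M\epsilon-\Lambda\epsilon)\,w_i(\mathcal V)\ge(\gamma-\delta)\,w_i(\mathcal V).$$
So the total expected utility is at least $(\gamma-\delta)\sum q_{igv}$.

*Cost.* The functions $c_k$ are nondecreasing and linear between integers. By Lemmas 1 and 6(b), the expected individual cost is at most $\gamma\lambda_1\sum_vc_{\kappa_v}(d_v)$. The overall cost is at most $\lambda_2c_K(N-1)\le\gamma\lambda_2c_K(N)$.

*Comparison with the optimum.* Write $\mathrm{OPT}=U^*-C^*$ with $U^*=U(\mathcal O)$. By Lemma 4, $\mathcal O$ gives a feasible point of the LP with $\sum q_{igv}\ge(1-\epsilon)U^*$. Hence
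$$\mathbb Ef_{\phi_0}\ge(\gamma-\delta)(1-\epsilon)U^*-\gamma C^*\ge\gamma\,\mathrm{OPT}-(\delta+\epsilon)U^*.$$

It remains to bound $U^*$. Apply Lemma 1 to half the indicator matrix of $\mathcal O$. For $S\subseteq O_i$, the utility $U_i(S)$ is at least the submodular function $\min\{r_i(S),U_i(O_i)\}$. So the expected utility is at least $U^*/2$. Also $c_k(d/2)\le c_k(d)/e$ for all integers $d\ge0$ and $k\ge1$. Optimality gives $U^*-C^*\ge U^*/2-C^*/e$, and so $U^*\le5\,\mathrm{OPT}$. $\Box$

## 5. Fully Shifted Social Advertising

Under the shift $\phi_{\max}$, the platform is rewarded for leaving ad slots unused. Define
$$s_v(a)=c_{\kappa_v}(m)-c_{\kappa_v}(m-a),\qquad s_0(a)=c_K(mn)-c_K(mn-a).$$
Then
$$f_{\phi_{\max}}(\mathcal S)=U(\mathcal S)+\lambda_1\sum_vs_v(m-d_v)+\lambda_2\,s_0(mn-|\mathcal S|).$$
Each of these functions $s$ is concave and nondecreasing, with $s(0)=0$. Its slope on $[j,j+1]$ is at most $e^{-j}s(1)$. For $a\ge2$, we have $s(a)\ge(1-e^{-2})\max s\ge\beta\max s$.

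**Theorem 5.** *Fix $\epsilon>0$. In the value oracle model, with all limits at least 1, a randomized polynomial-time algorithm finds an allocation with $\mathbb Ef_{\phi_{\max}}\ge(2\sqrt2-2-\epsilon)\mathrm{OPT}$.*

*Proof:* If $mn<20$, use exhaustive search. Otherwise, all three terms are nonnegative at the optimum, and it suffices to prove a factor $\beta-O(\epsilon)$.

Suppose $m\ge20$. Give each ad the plan that maximizes $g(\mathcal V)$, round the matrix $x\equiv0.9$ by Lemma 1, and trim. The expected utility is at least $0.9(1-\epsilon)U(\mathcal O)$. Every user has at least two unused slots, so every $s_v$, and also $s_0$, attains a $\beta$ fraction of its maximum.

Suppose $m<20$. Guess the plans of all ads. Drop C3 from the LP and use the objective
$$(\beta-3\epsilon)\sum q_{igv}+\beta\lambda_1\sum_vs_v(m-d_v).$$
Set every level to $\beta$, so that $x_{iv}=1-(1-\beta)^{y_{iv}}$. Solve the LP with the test from Theorem 4, using these levels and $\Lambda=3$. Then round $x$ and trim.

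By Lemma 5, the expected utility is at least $(\beta-3\epsilon)\sum q_{igv}$. At least $\lfloor(1-\beta)mn\rfloor\ge2$ slots are unused, which handles $s_0$. It remains to prove $s_v(a')\ge\beta s_v(a)$, where $a=m-d_v$ and $a'=m-\sum_ix_{iv}$.

As in the density argument of Feldman et al. (2011), convexity gives
$$a'=\sum_i(1-\beta)^{y_{iv}}\ge m(1-\beta)^{1-a/m}.$$
Let $L=-\ln(1-\beta)=1.762\ldots$. The function $(1-\beta)^{1-z}/z$ decreases on $(0,1/L]$ and equals $\beta$ at $z=1/2$. Its minimum is $Le^{1-L}>0.82$.

If $a\le m/2$, then $a'\ge\beta a$, and concavity gives the claim. Otherwise $a'\ge\beta m/2$ and $a'\ge0.82a$.

- If $m=1$, then $s_v\equiv0$.
- If $m=2$, then $s_v$ is constant on $[1,2]$ and $a'\ge\beta$. So $s_v(a')\ge\beta s_v(1)=\beta s_v(a)$.
- If $m\ge3$, then $j=\lfloor a'\rfloor\ge1$ and $a-a'\le0.22(j+1)$. So
$$s_v(a)-s_v(a')\le0.22(j+1)e^{-j}s_v(1)\le0.162\,s_v(a)\le(1-\beta)s_v(a).\qquad\Box$$

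## 6. Conclusion

With positive attention limits, the factor 1/4 can be raised to $0.536\ldots-\epsilon$ when the shift only cancels the cost of the empty allocation, and beating $0.536\ldots$ is NP-hard. Under the shift that Tang and Yuan suggest, the value oracle threshold is $2\sqrt2-2$. We do not determine whether explicit cascades allow a better factor under that shift, nor the thresholds for the shifts between these two.
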